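# How Strong Are Joint Inequalities for the Multiple Knapsack Problem? For Item Profits the Limit Is 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

A valid inequality for the multiple knapsack polytope is called individual if it concerns one knapsack, and joint otherwise. We ask how good the linear programming bound becomes when all valid inequalities on at most $t$ knapsacks are added. We consider nonnegative profits that depend on the item only, and we do not require every item to fit into every knapsack. The worst ratio between this bound and the optimum is at least $5/4$ for every $t$, and it converges to $5/4$ as $t\to\infty$. The limit is unchanged if one also adds all inequalities obtained from $t$ aggregated knapsack constraints and all valid inequalities with integer coefficients at most $t$. The limit drops to $1$ if every item fits into every knapsack. For the same objectives and arbitrary instances, we also give a profit-independent extended formulation with ratio $1+\varepsilon$ whose size is polynomial for fixed $\varepsilon$.

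## 1 Introduction

Let $N$ be a set of $n$ *items* with weights $f_i>0$ and profits $p_i\ge 0$, and let $M$ be a set of $m$ *knapsacks* with capacities $F_k>0$. The *multiple knapsack problem* asks for a most profitable set of items that can be distributed over the knapsacks. Its feasible solutions are the vectors $x\in\{0,1\}^{N\times M}$ that satisfy the *knapsack constraints* and the *SOS constraints*
$$\sum_{i\in N}f_ix_{ik}\le F_k\quad(k\in M),\qquad\qquad \sum_{k\in M}x_{ik}\le 1\quad(i\in N).$$
Their convex hull is the *multiple knapsack polytope* $MK$. We write $p(x):=\sum_{i,k}p_ix_{ik}$ and $\mathrm{OPT}:=\max\{p(x)\mid x\in MK\}$.

Ferreira, Martin and Weismantel [FMW93] designed a cutting plane algorithm for this polytope, allowing also objective coefficients that depend on the knapsack. They distinguish *individual* inequalities, which come from a single knapsack, from *joint* inequalities. In their experiments the joint inequalities close a considerable part of the gap left by the individual ones. Their routines for joint inequalities either examine two knapsacks at a time or merge several knapsacks into one. This suggests the following question.

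> Suppose that we had every valid inequality on two knapsacks, or on $t$ knapsacks for some large $t$. How good would the bound be?

Let $P_t$ be the relaxation given by the SOS constraints and all valid inequalities that involve at most $t$ knapsacks. Let $\gamma_t$ be the supremum of $\max\{p(x)\mid x\in P_t\}/\mathrm{OPT}$ over all instances with $\mathrm{OPT}>0$. The problem has a polynomial time approximation scheme [CK05], so one might expect $\gamma_t\to1$. Our main result is
$$\frac54\ \le\ \gamma_t\ \le\ \frac54+O\!\left(\frac{\log t}{\sqrt t}\right),$$
where the lower bound holds for every $t\ge1$ and the upper bound refers to $t\to\infty$.

Both bounds hold in a stronger form. The upper bound needs only the individual inequalities and the joint inequalities of the $t$ *largest* knapsacks. The lower bound persists when we add all inequalities derived from $t$ aggregated knapsack constraints and all valid inequalities with integer coefficients at most $t$. It uses an item that fits into only one knapsack. In [FMW93] every item is assumed to fit into every knapsack, which makes $MK$ full dimensional. We show that this assumption changes the limit from $5/4$ to $1$.

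Let us relate this to earlier work. The relaxation $P_1$ is the projection of the configuration LP. Fleischer et al. [FGMS11] proved a ratio of $e/(e-1)\approx1.58$ for it, even for the generalized assignment problem, and Feige and Vondrák [FV06] improved this slightly. We know of no earlier bound on $\gamma_t$ that improves on those for $P_1$. The polytope $P_t$ is a block-sparse closure in the sense of Dey, Molinaro and Wang [DMW18], whose general theorem gives the ratio $m/t$ here. Aggregation closures and intersections of $t$-row hulls were studied for general packing programs in [BDDMP18] and [JSW23], respectively.

Extended formulations of polynomial size and ratio $1+\varepsilon$ were given by Bienstock [Bi08] for one knapsack and by Pritchard [P10] for a fixed number of constraints. We obtain one for arbitrarily many knapsacks. Our rounding tools combine the slots of Shmoys and Tardos [ST93] with the iterated grouping of Karmarkar and Karp [KK82]. Grouping knapsacks by capacity and giving up a few of them to make room is familiar from approximation schemes (see [CK05], [J10], [FKS21]).

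The paper has the following structure. Section 2 introduces the relaxations. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 treats the full dimensional case and the extended formulation.

## 2 The Relaxations

In this section we fix the notation and locate the inequalities of [FMW93] within our relaxations. Unless stated otherwise, $N=\{1,\dots,n\}$ and $M=\{1,\dots,m\}$ are numbered so that
$$f_1\ge\dots\ge f_n,\qquad F_1\ge\dots\ge F_m .$$
We write $f(S)$, $p(S)$ and $F(J)$ for sums over sets, and $x^k:=(x_{ik})_{i\in N}$. Logarithms are binary.

For $J\subseteq M$ let $MK_J$ be the multiple knapsack polytope of the knapsacks in $J$. It is the projection of $MK$ to $\mathbb R^{N\times J}$. We put $SK_k:=MK_{\{k\}}$. Thus $x\in P_t$ if and only if $x$ satisfies the SOS constraints and $(x^k)_{k\in J}\in MK_J$ whenever $|J|\le t$. In particular, $P_t=MK$ if $m\le t$. All these polytopes are *down-monotone*: with $x$ they contain every $x'$ such that $0\le x'\le x$.

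For a nonnegative matrix $\Lambda\in\mathbb R^{t\times M}$, let $MK(\Lambda)$ be the convex hull of all $x\in\{0,1\}^{N\times M}$ that satisfy the SOS constraints and
$$\sum_{k\in M}\Lambda_{\ell k}\,f^Tx^k\ \le\ \sum_{k\in M}\Lambda_{\ell k}F_k\qquad(\ell=1,\dots,t).$$
This is a down-monotone polytope containing $MK$. Let $P_t^+$ be the set of points that

1. lie in $MK(\Lambda)$ for every such $\Lambda$, and
2. satisfy every inequality $a^Tx\le\alpha$ that is valid for $MK$ and has integer coefficients $a_{ik}\le t$.

Taking unit vectors as rows of $\Lambda$ shows that $MK\subseteq P_t^+\subseteq P_t$. We define $\gamma_t^+$ like $\gamma_t$, with $P_t^+$ in place of $P_t$. Then $\gamma_t^+\le\gamma_t$.

The three classes of joint inequalities used in [FMW93] are valid for $P_2^+$. A heterogeneous two-cover inequality involves two knapsacks. An extended cover inequality may involve many knapsacks, but it has 0/1 coefficients. The multiple cover inequalities of Wolsey [W90], and their liftings computed in the merged knapsack, are valid for $MK(\Lambda)$ with a single 0/1 row $\Lambda$.

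The next example shows that individual inequalities alone do not achieve the ratio $5/4$.

**Example 2.1** Take capacities $6,3,1$ and five items with weights $6,3,1,1,1$ and profits $2,2,1,1,1$. If item 1 is packed, it fills knapsack 1 and the other two knapsacks earn at most 3. Otherwise the profit is at most 5. Hence $\mathrm{OPT}=5$. Writing $\chi$ for incidence vectors, put
$$x^1=\tfrac23\chi_{\{1\}}+\tfrac13\chi_{\{2,3,4,5\}},\qquad x^2=\tfrac23\chi_{\{2\}}+\tfrac13\chi_{\{3,4,5\}},\qquad x^3=\tfrac13\big(\chi_{\{3\}}+\chi_{\{4\}}+\chi_{\{5\}}\big).$$
Then $x\in P_1$ and $p(x)=19/3$. Therefore $\gamma_1\ge 19/15>5/4$.

## 3 The Upper Bound

We first show that a point of $P_1$ can be rounded with little loss if a bounded number of suitable spare knapsacks is available. We then use this to construct two feasible solutions from a point of $P_t$, the better of which gives the bound.

### 3.1 Slots

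Let $y\in[0,1]^N$. Following [ST93], lay intervals of lengths $y_1,\dots,y_n$ end to end, starting at $0$. Let $s_{i\ell}$ be the length of the intersection of the $i$-th interval with $[\ell-1,\ell]$. Item $i$ *belongs to slot* $\ell$ if $s_{i\ell}>0$. If an item $j$ belongs to slot $\ell+1$, then
$$\sum_i s_{i\ell}=1\qquad\text{and}\qquad f_j\le f_i\ \text{ for all items } i \text{ of slot }\ell. \tag{3.1}$$

A *selection* for $y$ is a set $S\subseteq N$ whose items are placed in distinct slots, each in a slot to which it belongs. The item placed in slot 1, if there is one, is the *leader*. We write $S^\circ$ for $S$ without its leader.

A set $I\subseteq N$ is *fractionally packable* into $J\subseteq M$ if there are random vectors $a^k\in\mathbb Z_{\ge0}^I$, $k\in J$, such that $\sum_{i\in I}f_ia^k_i\le F_k$ always holds and $\sum_{k\in J}\mathbb E\,a_i^k\ge1$ for all $i\in I$. This property passes to subsets of $I$. It implies $f(I)\le F(J)$, and that every item of $I$ fits into some knapsack of $J$.

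**Lemma 3.1**

(a) *Let $y^1,\dots,y^h\ge0$ with $\sum_jy^j_i\le1$ for all $i$. There are pairwise disjoint selections $S_j$ for $y^j$ with $\sum_jp(S_j)\ge\sum_jp^Ty^j$.*

(b) *Let $S$ be a selection for $y$ and let $h\ge1$. The items placed in slots beyond $h$ have total weight at most $\sum_{\ell\ge h}\sum_if_is_{i\ell}$. In particular, $f(S^\circ)\le f^Ty$.*

(c) *If $S$ is a selection for $y=\sum_{k\in J}x^k$, where $x^k\in SK_k$, then $S^\circ$ is fractionally packable into $J$.*

**Proof.** (a) The numbers $s_{i\ell}$ of all vectors $y^j$ form a fractional matching between items and slots, of profit $\sum_jp^Ty^j$. The bipartite matching polytope is integral, so some matching has at least this profit.

(b) By (3.1), the item placed in slot $\ell+1$ weighs at most $\sum_if_is_{i\ell}$. Sum over $\ell\ge h$.

(c) Let $X_k$ be a random set that fits into knapsack $k$ and has expected incidence vector $x^k$. For each $i\in X_k$ choose a slot $\ell$ with probability $s_{i\ell}/y_i$. Replace $i$ by a copy of the item placed in slot $\ell+1$, or delete $i$ if there is no such item. By (3.1) the weight does not increase. Over all $k\in J$, the expected number of copies of the item placed in slot $\ell+1$ is $\sum_is_{i\ell}=1$. ■

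### 3.2 Rounding with Spare Knapsacks

The next lemma is the argument of [KK82] for unequal capacities (cf. [J10]). We prove it in the form that we need.

**Lemma 3.2** *Let $r\ge1$ be an integer and let $J$ consist of at most $2^r$ knapsacks, each of capacity at most $C$. If $I$ is fractionally packable into $J$, then all of $I$ except a set of weight at most $4r^2C$ can be packed into $J$.*

**Proof.** Scale so that $C=1$, and put aside the *tiny* items, those of weight at most $2^{-r}$. We treat the other items in rounds. A round starts with a set $I'$ that is fractionally packable into a nonempty set $J'$ of still unused knapsacks. Initially $I'$ consists of the items of $I$ that are not tiny, and $J'=J$.

For $c=1,\dots,r$, list the items of $I'$ with weight in $(2^{-c},2^{1-c}]$ by nonincreasing weight. Cut the list into runs of $2^{c+1}$ items, the last of which may be incomplete. Every run weighs at most 4, and a complete run weighs more than 2. Discard the first run of each list. This discards weight at most $4r$.

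Let $R_1,\dots,R_d$ be the other runs, and let $w_\ell$ be the largest weight in $R_\ell$. The run $R'_\ell$ immediately preceding $R_\ell$ is complete, and its items weigh at least $w_\ell$. The runs $R'_\ell$ are distinct and $f(I')\le|J'|$, so $d<|J'|/2$.

For $k\in J'$ and $b\in\mathbb Z_{\ge0}^d$ with $w^Tb\le F_k$, introduce a variable $\lambda_{kb}\ge0$. Consider the system
$$\sum_b\lambda_{kb}=1\quad(k\in J'),\qquad\qquad\sum_{k,b}\lambda_{kb}\,b_\ell\ge|R_\ell|\quad(\ell=1,\dots,d).$$
It is feasible: given the random vectors $a^k$ for $I'$, take the distribution of the vector with entries $b_\ell=\sum_{i\in R'_\ell}a^k_i$. Choose a vertex $\lambda$. It has at most $|J'|+d$ positive entries. Hence the set $J''$ of knapsacks with more than one positive entry satisfies $|J''|\le d$.

Each $k\in J'\setminus J''$ has a single vector $b$ with $\lambda_{kb}=1$. For every $\ell$, give this knapsack $b_\ell$ unpacked items of $R_\ell$, or all of them if fewer remain. Let $R''_\ell$ be what is left of $R_\ell$ afterwards. If it is nonempty, then
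$$|R''_\ell|\le\sum_{k\in J''}\sum_b\lambda_{kb}\,b_\ell .$$
For $k\in J''$, draw $b$ with probability $\lambda_{kb}$ and take $b_\ell$ copies of a uniformly random item of each nonempty $R''_\ell$. This shows that $I'':=\bigcup_\ell R''_\ell$ is fractionally packable into $J''$. We continue with $I''$ and $J''$.

Since $|J''|<|J'|/2$, no knapsack is left after at most $r$ rounds, and then no item is left either. The discarded weight is at most $4r^2$.

Finally, add tiny items to the knapsacks of $J$ as long as one fits. If all are packed, we are done. Otherwise every knapsack has free capacity less than $2^{-r}$. The packed weight then exceeds $F(J)-1\ge f(I)-1$, so the total unpacked weight is less than 1. ■

For an integer $g\ge2$ put
$$\delta_g:=10\lceil\log g\rceil^2/g .$$
From now on $g$ is large enough that $\delta_g<1$.

**Lemma 3.3** *Let $x\ge0$ satisfy the SOS constraints, and let $x^k\in SK_k$ for all $k>g$. There are pairwise disjoint sets $S_k\subseteq N$, $k\in M$, with $\sum_kp(S_k)\ge(1-\delta_g)p(x)$ and the following property. For each $k$, either $f(S_k)\le F_k$, or $k\le g$ and $S_k$ is a selection for $x^k$.*

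**Proof.** Let $r=\lceil\log g\rceil$. Divide $M$ into consecutive blocks $M_1,M_2,\dots$ of $g$ knapsacks, the last of which may be smaller. Apply Lemma 3.1(a) to the vectors $x^k$ for $k\in M_1$, together with the vectors $\sum_{k\in M_j}x^k$ for $j\ge2$. We obtain disjoint selections $T_k$ $(k\in M_1)$ and $I_j$ $(j\ge2)$ of total profit at least $p(x)$. Provisionally assign $T_k$ to knapsack $k$.

Let $j\ge2$ and let $C_j$ be the largest capacity in $M_j$. No item of $I_j$ weighs more than $C_j$. By Lemmas 3.1(c) and 3.2, we can provisionally pack $I_j$ into $M_j$, except for a remainder of weight at most $(4r^2+1)C_j$ that includes the leader.

Split this remainder into bundles of weight at most $C_j$, starting with singletons and merging two bundles whenever possible. If $h\ge2$ bundles result, any two of them together weigh more than $C_j$. The remainder then weighs more than $hC_j/2$. So there are at most $8r^2+2\le10r^2$ bundles.

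Now, for each $j\ge2$, empty the $10r^2$ knapsacks of $M_{j-1}$ whose provisional contents are least profitable. Put the bundles of $M_j$ into them, at most one into each. They fit, since all capacities in $M_{j-1}$ are at least $C_j$. As $|M_{j-1}|=g$, at most a fraction $\delta_g$ of the profit is lost. ■

**Corollary 3.4** *Let $x\in P_1$. Let $D,J\subseteq M$ be disjoint with $|D|=g$, and let $V$ be a set of items each of which fits into every knapsack of $D$. Then a subset of $V$ of profit at least*
$$(1-\delta_g)\sum_{i\in V}\sum_{k\in J}p_ix_{ik}$$
*can be packed into $J\cup D$.*

**Proof.** Apply Lemma 3.3 to the instance with items $V$ and knapsacks $J$, and to the restriction of $x$. At most $g$ of the resulting sets do not fit. By Lemma 3.1(b), each of them fits once its leader is removed. Give each removed leader its own knapsack of $D$. ■

### 3.3 Two Candidate Solutions

**Theorem 3.5** *Let $q\ge2$ be an integer with $gq\le m$, and let $K=\{1,\dots,gq\}$. If $x\in P_1$ and $(x^k)_{k\in K}\in MK_K$, then*
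$$\mathrm{OPT}\ \ge\ \frac45\,(1-\delta_g)\Big(1-\frac1q\Big)\,p(x).$$
*Consequently, $\gamma_t\le 5/4+O(\log t/\sqrt t)$ as $t\to\infty$.*

**Proof.** Divide $K$ into $q$ consecutive blocks of $g$ knapsacks. Let $D$ be a block that contributes least to $p(x)$. Let $H$ be the set of knapsacks before $D$, and let $L$ be the set of all knapsacks of $M$ after $D$. Put
$$z_i:=\sum_{k\in H}x_{ik},\qquad y_i:=\sum_{k\in L}x_{ik},\qquad B:=\{i\in N\mid f_i\le F_k\text{ for all }k\in D\}.$$
An item $i\notin B$ fits into no knapsack of $L$, so $y_i=0$. With
$$\alpha:=\sum_{i\notin B}p_iz_i,\qquad\beta:=\sum_{i\in B}p_i(y_i+z_i),$$
the choice of $D$ gives
$$\alpha+\beta\ge(1-1/q)\,p(x). \tag{3.2}$$

The first solution ignores the items outside $B$. Corollary 3.4 with $V=B$ and $J=H\cup L$ yields
$$\mathrm{OPT}\ge(1-\delta_g)\,\beta. \tag{3.3}$$

The second solution uses the joint inequalities. Since $H\subseteq K$, we have $(x^k)_{k\in H}\in MK_H$. Hence there is a random set $X\subseteq N$ that can always be packed into $H$ and satisfies $\Pr[i\in X]=z_i$. For each outcome, pack $X$ into $H$ and apply Corollary 3.4 with $V=B\setminus X$ and $J=L$. This gives
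$$\mathrm{OPT}\ge p(X)+(1-\delta_g)\sum_{i\in B\setminus X}p_iy_i .$$
The SOS constraints imply $y_iz_i\le(y_i+z_i)^2/4\le(y_i+z_i)/4$, an estimate familiar from [GW94]. Taking expectations, we obtain
$$\mathrm{OPT}\ge(1-\delta_g)\Big(\alpha+\sum_{i\in B}p_i(y_i+z_i-y_iz_i)\Big)\ge(1-\delta_g)\Big(\alpha+\frac34\beta\Big). \tag{3.4}$$

Adding (3.3) to four times (3.4) gives $5\,\mathrm{OPT}\ge4(1-\delta_g)(\alpha+\beta)$. Together with (3.2), this proves the first claim.

For the second claim we may assume $m>t$, since otherwise $P_t=MK$. For large $t$ choose $g=\lceil\sqrt t\log t\rceil$ and $q=\lfloor t/g\rfloor$. Every $x\in P_t$ satisfies the hypothesis, and both $\delta_g$ and $1/q$ are $O(\log t/\sqrt t)$. ■

## 4 The Lower Bound

The two solutions above are equally good, and the estimate for $y_iz_i$ is tight, if $y_i=z_i=1/2$ on $B$ and $\alpha=\beta/4$. In this section we realize this situation by a point that the inequalities of $P_t^+$ can hardly cut off.

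Let $\nu\ge t$ be an integer. The instance $\mathcal I_\nu$ has

- a set $A$ of $2\nu$ *small items* of weight 1 and profit 1,
- one *big item* $b$ of weight $2\nu$ and profit $\nu$,
- a knapsack $0$ of capacity $2\nu$, and
- a set $L$ of $\nu$ *small knapsacks* of capacity $2-1/\nu$.

A small knapsack holds one small item and nothing more. If $b$ is packed, it fills knapsack 0, and at most $\nu$ small items can be packed. Hence $\mathrm{OPT}=2\nu$. Define $\bar x$ by
$$\bar x_{b0}=\frac12,\qquad\bar x_{bk}=0,\qquad\bar x_{i0}=\frac12,\qquad\bar x_{ik}=\frac1{2\nu}\qquad(i\in A,\ k\in L).$$
Then $p(\bar x)=5\nu/2$. Put
$$s:=\lceil\sqrt{\nu t}\,\rceil,\qquad\eta:=s/\nu,\qquad x^*:=(1-\eta)\,\bar x ,$$
and note that $t\le s\le\nu$.

### 4.1 Aggregated Knapsack Constraints

**Lemma 4.1** *For every nonnegative matrix $\Lambda$ with $t$ rows, $x^*\in MK(\Lambda)$.*

**Proof.** Let $\Lambda'$ consist of the columns of $\Lambda$ indexed by $L$. Let $\bar u\in\mathbb R^L$ have all entries equal to $2-1/\nu$. Then $\bar u$ lies in the polytope
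$$U:=\{u\in[1,2]^L\mid\Lambda'u=\Lambda'\bar u\}.$$
Choose a random vertex $u$ of $U$ with $\mathbb E\,u=\bar u$. A vertex has at most $t$ entries strictly between 1 and 2. Therefore
$$\mathbb E\sum_{k\in L}\big(2-\lfloor u_k\rfloor\big)\ \le\ \sum_{k\in L}(2-\bar u_k)+t\ =\ t+1. \tag{4.1}$$

Independently of $u$, toss a fair coin and choose a uniformly random order of $A$. Small items are handed out in this order. We define a random 0/1 vector $\xi$ as follows.

- *Heads.* Knapsack 0 receives $b$, and each $k\in L$ receives $\lfloor u_k\rfloor$ small items. This needs at most $2\nu$ small items.
- *Tails.* Each $k\in L$ receives $2-\lfloor u_k\rfloor\in\{0,1\}$ small items. Knapsack 0 receives the remaining small items.

In both cases the SOS constraints hold. On tails, $\xi$ is a feasible solution. On heads, $\xi$ satisfies the aggregated constraints, because knapsack 0 is exactly full and $\Lambda'\lfloor u\rfloor\le\Lambda'u=\Lambda'\bar u$. Hence $\mathbb E\,\xi\in MK(\Lambda)$.

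Each $k\in L$ receives one small item on average. By symmetry, $\mathbb E\,\xi_{ik}=1/(2\nu)$ for all $i\in A$. Clearly $\mathbb E\,\xi_{b0}=1/2$. Finally, (4.1) gives
$$\mathbb E\,\xi_{i0}\ge\frac12\Big(1-\frac{t+1}{2\nu}\Big)\ge\frac{1-\eta}2\qquad(i\in A).$$
Thus $\mathbb E\,\xi\ge x^*$, and the claim follows because $MK(\Lambda)$ is down-monotone. ■

### 4.2 Inequalities with Small Coefficients

**Lemma 4.2** *The point $x^*$ satisfies every inequality $a^Tx\le\alpha$ that is valid for $MK$ and has integer coefficients $a_{ik}\le t$.*

**Proof.** Since $MK$ is down-monotone, the inequality remains valid when its negative coefficients are replaced by 0. This does not decrease $a^Tx^*$. So assume $a\ge0$.

*Case 1: $\alpha\ge s$.* Put $\nu$ uniformly random small items into the small knapsacks, one into each, and the other small items into knapsack 0. This solution is feasible, and its expectation agrees with $\bar x$ except in the coordinate $(b,0)$. Hence $a^T\bar x\le\alpha+t/2$. Since $\eta\alpha\ge s^2/\nu\ge t$, we get
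$$a^Tx^*\le(1-\eta)(\alpha+t/2)\le\alpha+t/2-\eta\alpha\le\alpha .$$

*Case 2: $\alpha<s$.* Consider the bipartite graph whose edges are the pairs $(i,k)\in A\times L$ with $a_{ik}\ge1$. Every matching in it is a feasible solution and therefore has at most $\alpha$ edges. By König's theorem there are sets $I\subseteq A$ and $J\subseteq L$ with $|I|+|J|\le s$ that cover all edges. Toss a fair coin and define a random feasible solution $\xi$.

- *Heads.* Knapsack 0 receives $b$. The items of $I$ are assigned to $L$ by a uniformly random injection. The knapsacks of $J$ that are still empty receive distinct uniformly random items of $A\setminus I$, one each.
- *Tails.* The knapsacks of $J$ receive distinct uniformly random items of $A\setminus I$, one each. Knapsack 0 receives all other small items.

There are enough items, because $|A\setminus I|\ge\nu\ge|J|$. We have $\mathbb E\,\xi_{b0}=1/2$. For $i\in I$ we have $\mathbb E\,\xi_{ik}=\bar x_{ik}$ for all knapsacks $k$. For $i\in A\setminus I$ and $k\in J$,
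$$\mathbb E\,\xi_{ik}=\frac{1-|I|/(2\nu)}{2\nu-|I|}=\frac1{2\nu},\qquad\qquad\mathbb E\,\xi_{i0}=\frac12\Big(1-\frac{|J|}{2\nu-|I|}\Big)\ge\frac{1-\eta}2 .$$
So $\mathbb E\,\xi\ge x^*$ holds in every coordinate in which $a$ is positive. It follows that $a^Tx^*\le\mathbb E\,a^T\xi\le\alpha$. ■

**Theorem 4.3** *For every $t\ge1$ we have $\gamma_t\ge\gamma_t^+\ge5/4$. Moreover,*
$$\lim_{t\to\infty}\gamma_t=\lim_{t\to\infty}\gamma_t^+=\frac54 .$$

**Proof.** By Lemmas 4.1 and 4.2, $x^*\in P_t^+$. Furthermore,
$$\frac{p(x^*)}{\mathrm{OPT}}=\frac54\Big(1-\frac{\lceil\sqrt{\nu t}\,\rceil}{\nu}\Big).$$
Letting $\nu\to\infty$ proves the first claim. The second then follows from Theorem 3.5. ■

Since $m=\nu+1$, the ratio on these instances is at least $5/4-o(1)$ even if $t$ grows with $m$, as long as $t=o(m)$. On the other hand, the single inequality
$$\sum_{i\in A}\sum_{k\in M}x_{ik}+\nu\,x_{b0}\le2\nu$$
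closes the gap of $\mathcal I_\nu$. It has the form of a $(1,d)$-configuration inequality with $d=\nu+1$, spread over all knapsacks.

## 5 Closing the Gap

In this section we describe two settings in which the ratio tends to 1.

### 5.1 Items That Fit into Many Knapsacks

**Theorem 5.1** *If the heaviest item fits into at least $d$ knapsacks, then every $x\in P_1$ satisfies $p(x)\le(1+O(\log d/\sqrt d))\,\mathrm{OPT}$ as $d\to\infty$. In particular, on instances with $f_i\le F_k$ for all $i$ and $k$, the worst ratio of $P_t$ is $1+O(\log t/\sqrt t)$ as $t\to\infty$.*

**Proof.** For large $d$ let $g=\lceil\sqrt d\log d\rceil$. Among the $d$ largest knapsacks, let $D$ consist of the $g$ that contribute least to $p(x)$. Corollary 3.4 with $V=N$ and $J=M\setminus D$ gives $\mathrm{OPT}\ge(1-\delta_g)(1-g/d)\,p(x)$. For the second claim, either $m\le t$ and $P_t=MK$, or the first claim applies with $d=t$. ■

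### 5.2 An Extended Formulation

We return to arbitrary instances. Instead of adding the inequalities of the largest knapsacks, we now use a disjunction over their heaviest items. For a single knapsack this device is in the spirit of [Bi08] and [P10].

For $k\in M$ and $G\subseteq N$ with $|G|\le g$, let $R_k(G)$ be the set of all $u\in[0,1]^N$ such that

- $f^Tu\le F_k$ and $u_i=1$ for all $i\in G$;
- $u_i=0$ for all $i\notin G$, unless $|G|=g$ and $i>\max G$.

Put $R_k:=\operatorname{conv}\bigcup_GR_k(G)$. If a set $X$ fits into knapsack $k$, then $\chi_X\in R_k(G)$, where $G$ consists of the first $\min\{g,|X|\}$ items of $X$.

**Lemma 5.2** *Let $u\in R_k(G)$ and let $S$ be a selection for $u$. For every $c\in\mathbb R^N_{\ge0}$ there is a set $S'\subseteq S$ with $f(S')\le F_k$ and $c(S')\ge(1-1/g)\,c(S)$. Moreover, $(1-1/g)R_k\subseteq SK_k$.*

**Proof.** If $|G|<g$, then $S\subseteq G$ fits. Otherwise each of the first $g$ slots consists of one item of $G$. By Lemma 3.1(b), the items placed beyond slot $g+1$ weigh at most $f^Tu-f(G)\le F_k-f(G)$. An item placed in slot $g+1$ is no heavier than any item of $G$. Hence $S\setminus\{i\}$ fits for every $i\in G$, and one of these $g$ sets loses at most $c(S)/g$.

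Together with Lemma 3.1(a), applied with profits $c$, this gives $(1-1/g)\,c^Tu\le\max\{c^Tv\mid v\in SK_k\}$ for all $c\ge0$. Since $SK_k$ is down-monotone, $(1-1/g)u\in SK_k$. The last claim follows by convexity. ■

**Theorem 5.3** *Let $0<\varepsilon\le1/2$. For all weights and capacities there is a polytope $Q\supseteq MK$ that is the projection of a system of $m\,(n+1)^{O(\varepsilon^{-2}\log^4(1/\varepsilon))}$ linear inequalities and satisfies*
$$\max\{p(x)\mid x\in Q\}\le(1+\varepsilon)\,\mathrm{OPT}$$
*simultaneously for all item profits $p\in\mathbb R^N_{\ge0}$.*

**Proof.** Choose $g=O(\varepsilon^{-1}\log^2(1/\varepsilon))$ such that $(1-1/g)^2(1-\delta_g)\ge1/(1+\varepsilon)$, and let $h=\min\{g,m\}$. For a tuple $\mathcal G=(G_1,\dots,G_h)$ of sets of at most $g$ items, let $Q(\mathcal G)$ consist of all $x$ that satisfy the SOS constraints and
$$x^k\in R_k(G_k)\quad(k\le h),\qquad\qquad x^k\in R_k\quad(k>h).$$
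Put $Q:=\operatorname{conv}\bigcup_{\mathcal G}Q(\mathcal G)$. Every feasible solution lies in some $Q(\mathcal G)$, so $MK\subseteq Q$.

By a theorem of Balas [Ba98], if polytopes are projections of systems with $\sigma_1,\sigma_2,\dots$ inequalities, then the convex hull of their union is the projection of a system with $O(\sum_j(\sigma_j+1))$ inequalities. There are at most $(n+1)^g$ sets $G$ and at most $(n+1)^{g^2}$ tuples $\mathcal G$. Applying the theorem first to each $R_k$ and then to $Q$ gives $m(n+1)^{O(g^2)}$ inequalities.

The maximum of $p$ over $Q$ is attained at a point $x$ of some $Q(\mathcal G)$. Multiply $x^k$ by $1-1/g$ for all $k>g$. By Lemma 5.2, the resulting point satisfies the hypothesis of Lemma 3.3. We obtain disjoint sets $S_k$ of total profit at least $(1-\delta_g)(1-1/g)\,p(x)$. A set $S_k$ that does not fit is a selection for $x^k\in R_k(G_k)$. By Lemma 5.2, it can be made to fit while keeping a fraction $1-1/g$ of its profit. Hence $\mathrm{OPT}\ge(1-1/g)^2(1-\delta_g)\,p(x)$. ■

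## 6 Conclusions

For nonnegative item profits we have determined the limiting strength of joint inequalities on boundedly many knapsacks. They lower the worst ratio from at least $19/15$ to $5/4$ in the limit, and the inequalities of the largest knapsacks suffice for this. Neither a bounded number of aggregations nor inequalities with bounded integer coefficients lead below $5/4$. The instances of Section 4 suggest $(1,d)$-configuration inequalities spread over many knapsacks as a class worth separating.

We do not know the value of $\gamma_1$, nor whether $\gamma_t=5/4$ for some finite $t$. For profits that depend on the knapsack the lower bound remains valid. Our upper bound moves items between knapsacks and does not cover that case.
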